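\documentclass{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\brho}{{\boldsymbol\rho}}
\newcommand{\mub}{{\boldsymbol\mu}}
\newcommand{\G}{\mathcal G}
\newcommand{\El}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\step}[1]{\medskip\noindent\textbf{Step #1.}}

\title{The snapshot complexity of holomorphic reduced order models with many parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Franco and Brugiapaglia proved that reduced order models based on convolutional autoencoders can learn holomorphic maps $[-1,1]^p\to H^s(0,1)$. Their bound on the number of snapshots is exponential in $p$. We show how far it can be improved when $p$ is large. Assume that the map is bounded by one on a Bernstein polyellipse whose parameters are at least $\rho>1$. Measure the error in mean square over the parameters and uniformly in space. Then
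\[\exp\Big((1+o(1))\frac{\log^2(1/\tau)}{2\log(1/\sigma)}\Big)\log(2p)\]
random snapshots suffice for accuracy $\tau\to0$, where $\sigma=\sigma(\rho)<1$ solves a one-variable extremal problem. The loss function is the one they use, and no summability is assumed. For the isotropic class with $p\ge1/\tau$, no algorithm can lower the constant in the exponent. More generally, for every anisotropy and for Sobolev error norms, one counting function bounds the number of snapshots from above and below, up to powers of $\tau$, logarithms of $p$, and an arbitrarily small change in the exponent of $\tau$. In the $H^s$ norm, the dependence on $p$ is no longer logarithmic.
\end{abstract}

\section{Introduction}

A Reduced Order Model (ROM) replaces a parametrized Partial Differential Equation (PDE) by a surrogate that is cheap to evaluate. A data-driven ROM is fitted to solutions $u_{\mub_1},\dots,u_{\mub_N}$, called snapshots. Each snapshot requires a run of the full solver, so $N$ is a basic measure of cost. It matters most when the parameter $\mub\in\R^p$ describes a field, such as a conductivity with one value per cell.

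In Deep Learning-based ROMs (DL-ROMs), an encoder $\Psi'$ compresses the snapshots, a reduced network $\phi$ learns the latent variables, and a convolutional decoder $\Psi$ restores the solution. Building on \cite{ABDM,FFMZ}, Franco and Brugiapaglia \cite{FB} proved a \emph{practical existence theorem} for this scheme. If $\mub\mapsto u_\mub\in H^s(0,1)$ is holomorphic, then every minimizer of an explicit regularized loss is accurate, uniformly in space. Their bound calls for about $(c\log(1/\tau))^{2p}$ snapshots at accuracy $\tau$. They point out that it loses significance when $p$ is comparable to the number of grid points. As remedies, they propose summability assumptions, stronger regularity, or compression of the input.

Under summability the picture is well understood. Algebraic rates independent of $p$ are available \cite{CD}, with nearly matching lower bounds \cite{ADM1,ADM2}; see \cite{BFN,HWZ} for recent work on operators. These results require the parameters to lose importance quickly, which excludes many cells of equal importance and fixed contrast. Here we ask what holomorphy alone provides.

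\subsection{Main contributions}

We prove that none of the three remedies is needed to remove the exponential dependence of $N$ on $p$, and we give a corresponding lower bound. Both bounds are expressed through the count
\[K_r(\tau,\brho)=\#\Big\{S\subseteq\{1,\dots,p\}:\ (\max S)^{-r}\prod_{j\in S}\sigma_j\ge\tau\Big\}.\]
The numbers $\sigma_1\ge\dots\ge\sigma_p$ are determined by the polyellipse of holomorphy, whose parameters $\brho$ are assumed to stay away from $1$. The exponent $r\in[0,\frac12]$ is determined by the error norm. It equals $\frac12$ for the uniform norm used in \cite{FB}, and $0$ for the $H^s$ norm.

Theorem~\ref{thm:upper} shows that a DL-ROM trained with the loss of \cite{FB} needs about $K_{1/2}\log(2p)$ snapshots, without knowing the anisotropy. Theorem~\ref{thm:lower} shows that every algorithm needs about $K_r$ snapshots in the worst case, even if it is adaptive and knows $\brho$. Here ``about'' allows powers of $\tau$ and the replacement of $\tau$ by $\tau^{1\pm\delta}$. For isotropic classes with $p/\log(1/\tau)\to\infty$, these losses do not affect the leading term of $\log N$ (Corollary~\ref{cor}). In the uniform norm, that term grows until $p\approx1/\tau$ and then stops growing.

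The closest earlier results concern bounded polynomials of low degree. Eskenazis and Ivanisvili \cite{EI} used the Bohnenblust--Hille inequality to learn them on the Boolean cube from $O(\log p)$ samples; see also \cite{EIS,DGMMM}. We borrow this idea. We also borrow from \cite{BPS,DMP} the device of treating a few variables by that inequality and the others by hypercontractivity. The constants in these inequalities are now known to grow polynomially \cite{PT,Iv,SV}. Those results concern the polydisc and finite groups, whereas here the map is bounded on one set and sampled on another. Losing a constant factor per degree in passing between the two sets would change the leading term of $\log N$. We avoid this loss by sweeping the sampling measure onto the boundary of the ellipse.

The lower bound combines random polynomials of Salem--Zygmund type \cite{Ka} with a Gaussian prior \cite{He}. A holomorphic damping factor makes it match the upper bound. The balance between degree and number of variables resembles the one behind the Sidon constant for Dirichlet polynomials \cite{DFOOS}.

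\subsection{Outline}

Section~\ref{sec:prel} fixes the notation, and Section~\ref{sec:main} states the results and applies them to a diffusion model. Sections~\ref{sec:up} and~\ref{sec:low} contain the proofs, and Section~\ref{sec:end} discusses limitations. The one-variable estimates and the analysis of the loss function are in the two appendices.

\section{Preliminaries and notation}\label{sec:prel}

We write $\Omega=(0,1)$, $\Theta=[-1,1]^p$, $[p]=\{1,\dots,p\}$ and $L=\log(1/\tau)$. The uniform probability measure on a cube of any dimension is $\varrho$, and $\|\cdot\|_\varrho$ is the associated $L^2$ norm, also for Hilbert-valued maps. The smoothness $s\ge1$ is an integer.

\subsection{Holomorphic maps and their interactions}

For $\rho>1$, let $\El_\rho\subset\mathbb C$ be the closed filled ellipse with foci $\pm1$ and semiaxes $(\rho\pm\rho^{-1})/2$. Set $\El_\brho=\prod_j\El_{\rho_j}$. Given a real separable Hilbert space $\mathscr V$, let $\mathcal B(\brho,\mathscr V)$ be the set of maps $\Theta\to\mathscr V$ that extend holomorphically to a neighbourhood of $\El_\brho$, with values in the complexification and with norm at most $1$ on $\El_\brho$.

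\begin{definition}{\bf(Contraction factor)}
Let $\omega_x$ be the harmonic measure on $\partial\El_\rho$ seen from $x$, and let $\nu_\rho=\int_{-1}^1\omega_x\,d\varrho(x)$. We set
\[\sigma(\rho)=\sup\Big\{\frac{\|g\|_\varrho}{\|g\|_{L^2(\nu_\rho)}}:\ g\ne0\text{ a polynomial in }z,\ \int g\,d\varrho=0\Big\}.\]
\end{definition}

Harmonic functions on $\El_\rho$ have the same mean under $\nu_\rho$ and $\varrho$. By Lemma~\ref{lem:basic}, $\sigma$ is nonincreasing and $1/(\sqrt3\rho)\le\sigma(\rho)<1$.

\begin{definition}{\bf(Interaction count)}
Let $\sigma_1\ge\dots\ge\sigma_p$ be the numbers $\sigma(\rho_j)$ in nonincreasing order. Put $\sigma_S=\prod_{j\in S}\sigma_j$ and $\max\emptyset=1$. Then $K_r(\tau,\brho)$ is the number of sets $S\subseteq[p]$ with $(\max S)^{-r}\sigma_S\ge\tau$.
\end{definition}

Let $P_\alpha$, $\alpha\in\mathbb N_0^p$, be the orthonormal tensor Legendre polynomials. For $f=\sum_\alpha c_\alpha P_\alpha$, the \emph{component} of $f$ on $S\subseteq[p]$ is
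\[f_S=\sum_{\operatorname{supp}\alpha=S}c_\alpha P_\alpha=\prod_{j\in S}(1-E_j)\prod_{j\notin S}E_j\,f,\]
where $E_j$ averages over the $j$th variable. We shall use the Bohnenblust--Hille inequality \cite{BH,DFOOS}: if $\sum_\alpha a_\alpha\zeta^\alpha$ is homogeneous of degree $k\ge1$ and bounded by $1$ on the unit polydisc of $\mathbb C^p$, then
\begin{equation}\label{BH}
\|(a_\alpha)\|_{2k/(k+1)}\le C_k,
\end{equation}
with $C_k$ independent of $p$.

\subsection{Background on neural networks}

We follow the terminology of \cite{FFMZ,FB} for ReLU networks and Convolutional Neural Networks (CNNs). Let $x_1,\dots,x_{N_h}$ be the uniform grid of dyadic step $h$ in $\overline\Omega$, and let $\Pi_hu=(u(x_j))_j$.

By \cite[Theorem 1, its proof, and Lemma 3]{FFMZ}, for every $m\ge1$ there are a linear map $T:H^s(\Omega)\to\mathbb C^{2m+1}$ and a linear CNN $\Psi^0:\mathbb C^{2m+1}\to\R^{N_h}$ with
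\begin{equation}\label{AE1}
\|\Pi_hu-\Psi^0Tu\|_\infty\le C_s\,m^{1/2-s}\|u\|_{H^s}.
\end{equation}
The CNN has depth $O(\log(2/h))$, size $O(m\log(2/h))$, $O(m)$ channels, and kernels of size at most $2$. The vector $Tu$ lists the Fourier coefficients of orders $|l|\le m$ of a periodic function with $H^s$ norm at most $C_s\|u\|_{H^s}$. The outputs of $\Psi^0$ are point values of the real part of the trigonometric polynomial with the given coefficients. Hence
\begin{equation}\label{AE2}
\sum_{|l|\le m}(1+|l|)^2|(Tu)_l|^2\le C_s\|u\|_{H^s}^2,\qquad\|\Psi^0z\|_\infty\le\|z\|_1 .
\end{equation}
We also use \cite[Proposition 3]{Ya}: multiplication on $[-2,2]^2$ is approximated within $\zeta$ by a ReLU network of depth and size $O(\log(2/\zeta))$.

\section{Main results}\label{sec:main}

As in \cite{FB}, the regularizer $\mathcal R(\phi)$ is the sum of the Euclidean norms of the columns of the last weight matrix of $\phi$.

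\begin{theorem}\label{thm:upper}
Let $\rho_*>1$, $s\ge1$ and $0<\delta<1$. There are $C,\tau_0>0$, depending only on these numbers, with the following property. Fix $p,N\ge1$, $0<\tau\le\tau_0$, $0<\varepsilon<1$ and a dyadic step $h$. Then there exist
\begin{itemize}
\item[a)] a linear encoder $\Psi':\R^{N_h}\to\R^{\tilde m}$, with $\tilde m\le C\tau^{-2/(2s-1)}$;
\item[b)] a linear CNN $\Psi:\R^{\tilde m}\to\R^{N_h}$ of depth $\le C\log(2/h)$ and size $\le C\tilde m\log(2/h)$, with at most $C\tilde m$ channels and kernels of size at most $2$;
\item[c)] a number $\lambda>0$ and a class $\mathscr F$ of ReLU networks $\R^p\to\R^{\tilde m}$ of depth $\le CL^3$ and size $\le(2p)^{CL}$, in which only the last layer is trainable,
\end{itemize}
such that the following holds for every $\brho\in[\rho_*,\infty)^p$ satisfying
\begin{equation}\label{samples}
N\ge\tau^{-C}K_{1/2}(\tau^{1+\delta},\brho)\log(2p/\varepsilon)
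\end{equation}
and every $\G:\mub\mapsto u_\mub$ in $\mathcal B(\brho,H^s(\Omega))$. Draw $\mub_1,\dots,\mub_N$ independently from $\varrho$. With probability at least $1-\varepsilon$, every minimizer $\hat\phi\in\mathscr F$ of
\begin{equation}\label{loss}
\Big(\frac1N\sum_{i=1}^N\|\phi(\mub_i)-\Psi'(\Pi_hu_{\mub_i})\|_2^2\Big)^{1/2}+\lambda\mathcal R(\phi)
\end{equation}
satisfies
\[\Big(\E_{\mub\sim\varrho}\max_j|u_\mub(x_j)-\Psi_j(\hat\phi(\mub))|^2\Big)^{1/2}\le\tau .\]
\end{theorem}

The loss is homogeneous, so multiplying $\G$ by a constant only rescales the error. The theorem therefore covers every map considered in \cite{FB}, with $\rho_*=\min_j\rho_j$. We show in Section~\ref{sec:cor} that, uniformly in $p$ and $\brho\in[\rho_*,\infty)^p$,
\begin{equation}\label{free}
\log K_{1/2}(\tau,\brho)\le\frac{L^2}{2\log(1/\sigma(\rho_*))}+O(L).
\end{equation}
Together with \eqref{samples}, this gives the bound in the abstract.

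To compare with other methods, let the error space be either
\[X=C(\overline\Omega)\ \text{ with }r=\tfrac12,\qquad\text{or}\qquad X=H^t(\Omega),\ t\in[0,s],\ \text{ with }r=\min\{s-t,\tfrac12\}.\]
An \emph{algorithm} is a measurable procedure that chooses $N$ parameters, possibly randomly and adaptively. It observes the exact snapshots in $H^s(\Omega)$ and returns $\hat\G\in L^2(\varrho;X)$. It may depend on $\brho$. Let $N_X^{\rm ad}(\tau,\brho)$ be the least $N$ for which some algorithm achieves $\|\G-\hat\G\|_{L^2(\varrho;X)}\le\tau$ with probability at least $2/3$, for each $\G\in\mathcal B(\brho,H^s(\Omega))$. Define $N_X^{\rm iid}(\tau,\brho)$ in the same way, with the parameters drawn independently from $\varrho$.

\begin{theorem}\label{thm:lower}
Let $\rho_*>1$, $s\ge1$, $0<\delta<1$, and let $X,r$ be as above. There are $C,\tau_0>0$, depending only on these data, such that for all $p\ge1$, $\brho\in[\rho_*,\infty)^p$ and $0<\tau\le\tau_0$,
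\[\tau^{C}K_r(\tau^{1-\delta},\brho)\ \le\ N_X^{\rm ad}(\tau,\brho)\ \le\ N_X^{\rm iid}(\tau,\brho)\ \le\ \tau^{-C}K_r(\tau^{1+\delta},\brho)\log(2p).\]
If $r=0$, the last logarithm is replaced by its cube.
\end{theorem}

\begin{corollary}\label{cor}
Fix $\rho>1$, $s$ and $X$. Let $\brho=(\rho,\dots,\rho)$ and $\beta=\log(1/\sigma(\rho))$.
\begin{itemize}
\item[i)] Put $J=\min\{p,\tau^{-1/(2r)}\}$, with $J=p$ if $r=0$, and
\[\Xi=\beta^{-1}(L-r\log J)\log(J/L).\]
If $\tau\to0$ and $p/L\to\infty$, then
\[(1-o(1))\,\Xi\le\log N_X^{\rm ad}\le\log N_X^{\rm iid}\le(1+o(1))\,\Xi+\log\log(3p).\]
\item[ii)] If $X=C(\overline\Omega)$ and $\tau\le1/(5\rho)$, then $N_X^{\rm iid}\ge\frac13\log_2p-\frac12$.
\end{itemize}
\end{corollary}

For $r>0$ and $p\ge\tau^{-1/(2r)}$ we have $\Xi\sim L^2/(4r\beta)$, independently of $p$. In the $H^s$ norm, instead, the number of snapshots is $(p/L)^{(1+o(1))L/\beta}$. So the logarithmic dependence on $p$ comes from the gap between the regularity $H^s$ and the uniform error norm of \cite{FB}.

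These lower bounds also apply to the hidden anisotropy class $\mathcal{HA}_{\gamma,\epsilon,s}$ of \cite{FB}. Since $p!\ge((p+1)/e)^p$, that class contains the isotropic ball with $\rho=e^{e\gamma}$ for every $p$.

\subsection{Application to a diffusion model without summability}

Consider $-(a_\mub u')'=F$ in $\Omega$ with zero boundary values, where $F\in H^{-1}(\Omega)$ and $a_\mub=a_0+\sum_{j=1}^p\mu_ja_j$ with $a_j\in L^\infty(\Omega)$. Assume only uniform ellipticity,
\[\sum_{j=1}^p|a_j|\le a_0-a_{\min}\quad\text{a.e. in }\Omega,\qquad a_{\min}>0.\]
Define $\rho>1$ by $(\rho+\rho^{-1})/2=1+a_{\min}/(2\|a_0\|_\infty)$. Then $\operatorname{Re}a_z\ge a_{\min}/2$ for $z\in\El_\rho^p$. By the Lax--Milgram lemma and the holomorphy of operator inversion, the solution map is holomorphic near $\El_\rho^p$. Its $H^1$ norm on that set is at most $3\|F\|_{H^{-1}}/a_{\min}$.

Neither $\rho$ nor this bound involves $p$. By Theorem~\ref{thm:upper} and \eqref{free}, $O(\log(2p))$ snapshots suffice at any fixed accuracy. This includes one parameter of fixed contrast per grid cell, which is the case $p\approx N_h$ singled out in \cite[Section 5]{FB}.

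\section{Proof of Theorem~\ref{thm:upper}}\label{sec:up}

In the proofs, $\tau$ is small and the variables are relabelled so that $\sigma_j=\sigma(\rho_j)$. Constants may depend on $\rho_*,s,\delta$ and the error norm, but never on $p,\brho,\tau,h$. Set
\[w_j=\sigma_j^{-(1-\delta/4)},\qquad w_S=\prod_{j\in S}w_j,\qquad\nu=\bigotimes_j\nu_{\rho_j}.\]
Let $k$ and $q=2k/(k+1)$ be given by Lemma~\ref{lem:hyper} with $\delta/4$ in place of $\delta$, and let $\vartheta>1$ be as in that lemma. Steps 1--5 hold for any $r\in[0,\frac12]$.

\step1 \emph{If $f$ is complex-valued and holomorphic near $\El_\brho$, then}
\begin{equation}\label{hyper}
\sum_Sw_S^2\|f_S\|_\varrho^2\le\|f\|_{L^q(\nu)}^2 .
\end{equation}
\emph{If $\G=\sum_\alpha c_\alpha P_\alpha\in\mathcal B(\brho,\mathscr V)$, then}
\begin{equation}\label{ltwo}
\sum_Sw_S^2\|\G_S\|_\varrho^2\le1,\qquad\sum_\alpha\vartheta^{2|\alpha|}\|c_\alpha\|^2\le1 .
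\end{equation}
\begin{proof}
Let $M_j=E_j+w_j(1-E_j)$. The left side of \eqref{hyper} is $\|M_1\cdots M_pf\|_\varrho^2$. By Lemma~\ref{lem:hyper}(a), $M_j$ is a contraction from $L^q(\nu_{\rho_j})$ to $L^2(\varrho)$ on holomorphic functions. Put $F=M_2\cdots M_pf$. Since $q\le2$, Minkowski's integral inequality gives
\[\|M_1F\|_\varrho^2\le\int\|F(\cdot,x')\|_{L^q(\nu_{\rho_1})}^2d\varrho(x')\le\Big(\int\|F(z_1,\cdot)\|_\varrho^q\,d\nu_{\rho_1}(z_1)\Big)^{2/q}.\]
Induction on $p$ proves \eqref{hyper}. For the first bound in \eqref{ltwo}, enlarge the $L^q$ norm to the $L^2$ norm and sum over an orthonormal basis of $\mathscr V$. For the second, apply Lemma~\ref{lem:hyper}(b) in each variable and sum over the basis again.
\end{proof}

\step2 \emph{If $f$ is as in Step 1 and $|f|\le1$ on $\El_\brho$, then $\sum_{|U|\le k}(w_U\|f_U\|_\varrho)^q\le C$.}
\begin{proof}
The ellipse $\El_{\rho_j}$ contains the disc of radius $R_j=(\rho_j-1)^2/(2\rho_j)$ about each point of $[-1,1]$. Moreover $w_j\le\sqrt3\rho_j\le CR_j$. For $x\in\Theta$, the function $\zeta\mapsto f((x_j+R_j\zeta_j)_j)$ is bounded by $1$ on the unit polydisc, and so is each of its homogeneous parts. Its coefficient of $\prod_{j\in U}\zeta_j$ is $\partial_Uf(x)\prod_{j\in U}R_j$, where $\partial_U=\prod_{j\in U}\partial_j$. Applying \eqref{BH} in degrees $1,\dots,k$ gives
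\[\sum_{|U|\le k}|w_U\,\partial_Uf(x)|^q\le C\qquad(x\in\Theta).\]
By the fundamental theorem of calculus in the variables of $U$, we have $|f_U|\le2^{|U|}\int|\partial_Uf|\,d\varrho$ on $\Theta$. Jensen's inequality completes the proof.
\end{proof}

\step3 \emph{For an integer $D\ge1$, define}
\[b_U(f)^2=\sum_{S\supseteq U,\ |S|\le D}w_S^2\|f_S\|_\varrho^2 .\]
\emph{If $\G\in\mathcal B(\brho,\mathscr V)$ and $A$ is a finite-rank operator from $\mathscr V$ to a Hilbert space, then}
\begin{equation}\label{mixed}
\Big(\sum_{|U|\le k}b_U(A\G)^q\Big)^{1/q}\le CD^k\|A\|_{\rm HS}.
\end{equation}
\begin{proof}
First let $f$ be scalar, with $|f|\le1$ on $\El_\brho$. Let $I\subseteq[p]$ contain each index independently with probability $1/(2D)$. Define $b_{U,I}$ like $b_U=b_U(f)$, but summing only over $S$ with $S\cap I=U$. If $U\subseteq S$, $|U|\le k$ and $|S|\le D$, this event has probability at least $\frac12(2D)^{-k}$. Since $b_{U,I}\le b_U$,
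\[b_U^2\le2(2D)^k\,\E b_{U,I}^2\le2(2D)^k\,b_U^{2-q}\,\E b_{U,I}^q .\]
Fix $I$ and $U\subseteq I$. For $z\in\prod_{j\notin I}\El_{\rho_j}$, let $F_U(\cdot,z)$ be the component on $U$ of $f(\cdot,z)$, viewed as a function of the variables in $I$. The component of $F_U(x,\cdot)$ on $V\subseteq[p]\setminus I$ is $f_{U\cup V}(x,\cdot)$. By \eqref{hyper} in the variables outside $I$, followed by Minkowski's inequality,
\[b_{U,I}^q\le w_U^q\Big(\int\|F_U(x,\cdot)\|_{L^q(\nu)}^2d\varrho(x)\Big)^{q/2}\le\int\big(w_U\|F_U(\cdot,z)\|_\varrho\big)^q\,d\nu(z).\]
Step 2 for $f(\cdot,z)$ gives $\sum_{|U|\le k}b_{U,I}^q\le C$. Hence $\sum_{|U|\le k}b_U^q\le CD^k$.

Now let $\xi$ be a standard Gaussian vector in the range of $A$. The function $f_\xi=\langle\G,A^*\xi\rangle$ is bounded by $\|A^*\xi\|$ on $\El_\brho$. The variable $Y=b_U(f_\xi)$ is a Hilbertian seminorm of $\xi$, with $\E Y^2=b_U(A\G)^2$ and $\E Y^4\le3(\E Y^2)^2$. H\"older's inequality gives $b_U(A\G)\le\sqrt3\,\E Y$. By convexity of the $\ell^q$ norm, the left side of \eqref{mixed} is at most $CD^k\,\E\|A^*\xi\|\le CD^k\|A\|_{\rm HS}$.
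\end{proof}

In the next two steps, $\G\in\mathcal B(\brho,\mathscr V)$ and $f=A\G$. Here $A$ is an operator between Hilbert spaces whose $i$th singular value is at most $i^{-r}$. If $r=0$, we only ask that $\|A\|\le1$. Let $D=O(L)$ be the least integer with $\vartheta^{-D}\le\tau/2$, and let $y=\tau^{1+\delta/4}$.

\step4 \emph{The family $\mathcal T$ constructed below satisfies $\sum_{S\notin\mathcal T,\,|S|\le D}\|f_S\|_\varrho^2\le\tau^2/4$.}
\begin{proof}
By \eqref{ltwo}, the sets with $w_S>1/y$ contribute at most $y^2$. If $r=0$, we take $\mathcal T=\{S:w_S\le1/y\}$ and are done.

Let $r>0$ and let $J$ be a power of two. Write $A=A_1+A_2$, where $A_1$ keeps the first $J$ singular directions. Then $\|A_2\|\le J^{-r}$ and $\|A_1\|_{\rm HS}^2\le J^{1-2r}(1+\log J)$. Among the sets of size at most $k$, let $\mathcal U_J$ collect the $J^k$ with the largest $b_U(A_1\G)$, or all of them if there are fewer. Since $1-2/q=-1/k$, Stechkin's inequality and \eqref{mixed} give
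\[\sum_{U\notin\mathcal U_J,\ |U|\le k}b_U(A_1\G)^2\le J^{-1}\,CD^{2k}\|A_1\|_{\rm HS}^2 .\]
Let $\mathcal F_J$ consist of the sets of size at most $D$ all of whose subsets of size at most $k$ lie in $\mathcal U_J$. Every other set of size at most $D$ contributes to a term of the last sum. Using \eqref{ltwo} for $A_2$, we obtain
\begin{equation}\label{clique}
\sum_{S\notin\mathcal F_J,\ |S|\le D}w_S^2\|f_S\|_\varrho^2\le CD^{2k}(1+\log J)J^{-2r}.
\end{equation}

Let $\mathcal T_J=\{S\in\mathcal F_J:w_SJ^r\le1/y\}$ and $\mathcal T=\bigcup_J\mathcal T_J$. Only the $O(L)$ powers of two with $J\le y^{-1/r}$ occur. Suppose that $S\notin\mathcal T$, $|S|\le D$ and $w_S\le1/y$. Let $J$ be the largest power of two with $w_SJ^r\le1/y$. Then $S\notin\mathcal F_J$ and $w_S^{-1}<y(2J)^r$. Summing \eqref{clique} over $J$ bounds the total contribution of such sets by $Cy^2L^{2k+2}$. For small $\tau$ we have $y^2+Cy^2L^{2k+2}\le\tau^2/4$.
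\end{proof}

\step5 \emph{There is a set $\Lambda\subseteq\{\alpha:|\alpha|\le D\}$ with}
\begin{equation}\label{sparse}
|\Lambda|\le\tau^{-C}K_r(\tau^{1+\delta},\brho),\qquad\Big\|f-\sum_{\alpha\in\Lambda}(Ac_\alpha)P_\alpha\Big\|_\varrho\le\tau .
\end{equation}
\begin{proof}
Take $\Lambda=\{\alpha:|\alpha|\le D,\ \operatorname{supp}\alpha\in\mathcal T\}$. The error bound follows from Step 4 and \eqref{ltwo}. Since $|\Lambda|\le2^D|\mathcal T|$, it remains to count $\mathcal T$.

Put $K=K_r(\tau^{1+\delta},\brho)$. Every set $S'\subseteq[p]$ with $\max S'\le J$ and $w_{S'}J^r\le1/y$ is counted by $K$, because
\[\sigma_{S'}J^{-r}\ge y^{1/(1-\delta/4)}\ge\tau^{1+\delta}.\]
This settles the case $r=0$, and gives $|\mathcal T_J|\le K$ when $J\ge p$.

Let $J<p$. A member of $\mathcal F_J$ of size $d$ has at least $d!/k^d$ ordered partitions into $\lceil d/k\rceil$ blocks, all of size $k$ except possibly a smaller last one. Each block lies in $\mathcal U_J$. So there are at most $k^dJ^{d+k}/d!$ such members. There are at least $J^d/d!$ multisets of size $d$ in $[J]$. We can therefore choose a size-preserving map $\pi$ from $\mathcal F_J$ to multisets in $[J]$ whose fibres have at most $k^DJ^k$ elements.

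The family $\mathcal F_J$ is closed under taking subsets. For $S\in\mathcal T_J$ we may thus define
\[S'=(S\cap[J])\cup\operatorname{supp}\pi(S\setminus[J]).\]
This replaces the indices above $J$ by at most as many indices in $[J]$. Hence $w_{S'}\le w_S$, and $S'$ is counted by $K$. Given $S'$, there are at most $2^D$ choices of $S\cap[J]$ and $4^D$ choices of the multiset. Therefore $|\mathcal T_J|\le(8k)^DJ^kK\le\tau^{-C}K$. Sum over $J$.
\end{proof}

\step6 \emph{Theorem~\ref{thm:upper} holds.}
\begin{proof}
Take the least $m$ for which $C_sm^{1/2-s}\le\tau/2$ in \eqref{AE1}, and identify $\mathbb C^{2m+1}$ with $\R^{\tilde m}$. Let $Q_h$ map grid values to their interpolant of least $H^s$ norm. Then $Q_h$ is linear, $Q_h\Pi_h$ is an orthogonal projection, and $\Pi_hQ_h\Pi_h=\Pi_h$. With $W=\operatorname{diag}(\sqrt{1+|l|})$, set
\[\Psi'=WTQ_h,\qquad\Psi=\Psi^0W^{-1}.\]
The factor $W^{-1}$ is one more convolutional layer, of kernel size one. By \eqref{AE1} applied to $Q_h\Pi_hu_\mub$, and by \eqref{AE2},
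\begin{equation}\label{dec}
\|\Pi_hu_\mub-\Psi\Psi'\Pi_hu_\mub\|_\infty\le\tau/2,\qquad\|\Psi z\|_\infty\le C\sqrt L\,\|z\|_2 .
\end{equation}
Since $\|W^2T\|\le C$, the $i$th singular value of $\Psi'\Pi_h=W^{-1}(W^2TQ_h\Pi_h)$ is at most $C_1i^{-1/2}$.

Put $\theta=c\tau/\sqrt L$, with $c$ small. Apply Step 5 to $A=\Psi'\Pi_h/C_1$, with $r=\frac12$ and with $(\theta,\delta/2)$ in place of $(\tau,\delta)$. It approximates $A\G$ within $\theta$ using at most $\tau^{-C_2}K_{1/2}(\tau^{1+\delta},\brho)$ terms of degree at most $D=O(L)$. The sets counted here have $O(L)$ elements, each at most $\tau^{-4}$. So the number of terms is at most $e^{C_3L^2}$ for every $\brho$.

Let $n$ be the largest positive integer not exceeding $e^{C_3L^2}$ that satisfies condition \eqref{Ncond} of Lemma~\ref{lem:train}, or $n=1$ if there is none. Let $\lambda=1/(8\sqrt n)$. These choices do not involve $\brho$. If \eqref{samples} holds with $C$ large, then $n$ is at least the required number of terms.

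Each $P_\alpha$ with $|\alpha|\le D$ is a constant of modulus at most $7^D$ times a product of at most $D$ factors $(\mu_j-\zeta)/2$ with $|\zeta|\le1$. Chaining approximate multiplications gives a ReLU network $\tilde P_\alpha$, of depth $O(L^3)$ and size $O(L^4)$, with uniform error at most $\theta/(16\sqrt n)$ on $\Theta$. Let $\mathscr F$ consist of the networks $\sum_{|\alpha|\le D}v_\alpha\tilde P_\alpha$ with $v_\alpha\in\R^{\tilde m}$. The $v_\alpha$ are the columns of the trainable layer, which acts on the fixed features $\tilde P_\alpha$. There are at most $(p+1)^D$ features, which proves c).

By homogeneity of \eqref{loss}, Lemma~\ref{lem:train} gives $\|\hat\phi-\Psi'\Pi_h\G\|_\varrho\le32C_1\theta$ with probability at least $1-\varepsilon$. By \eqref{dec}, the total error is at most $\tau/2+C\sqrt L\,\theta\le\tau$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:low}

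Put $\beta_j=\log(1/\sigma_j)$ and $\beta_*=\log(1/\sigma(\rho_*))$. Define $\delta'$ by $\delta'(1+2/\beta_*)=\delta/4$. Let $\epsilon,\eta_0$ be given by Lemma~\ref{lem:uv} for $\delta'$, with $\eta_0$ reduced so that $1-\eta_0\ge e^{-\delta'}$. Write $K=K_r(\tau^{1-\delta},\brho)$.

\step1 \emph{There are $J\le p$, disjoint sets $G_i\subseteq[J]$, $O(\log L)$ in number, and integers $1\le d_i\le\eta_0|G_i|$ with the following properties. Let $\mathcal S$ consist of the subsets of $G=\bigcup_iG_i$ with exactly $d_i$ elements in each $G_i$. Put $M=|\mathcal S|$, $d=\sum_id_i$ and $x=(1-\delta)L-r\log J$. Then}
\[M\ge\tau^CK,\qquad d\le L/\beta_*,\qquad\sigma_S\ge e^{-(1+\delta')x}\quad(S\in\mathcal S).\]
\begin{proof}
If $r=0$, take $J=p$. If $r>0$, the sets counted by $K$ have $\max S\le\tau^{-1/r}$, and we let $J$ be the most frequent value of $\max S$. In both cases, at least $\tau^CK$ sets $S\subseteq[J]$ satisfy $\sum_{j\in S}\beta_j\le x$. Each has at most $L/\beta_*$ elements.

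Divide $\{j\le J:\beta_j\le L\}$ into $O(\log L)$ classes $G_i$, on each of which $\beta_j$ varies by a factor at most $1+\delta'$. The vector $(|S\cap G_i|)_i$ takes at most $e^{O(\log^2L)}$ values on our sets. Let $(d_i)$ be the most frequent one. Then $\prod_i\binom{|G_i|}{d_i}\ge\tau^CK$.

Discard the classes with $d_i=0$ or $d_i>\eta_0|G_i|$. Each has $\binom{|G_i|}{d_i}\le(e/\eta_0)^{d_i}$, so the product decreases by a factor at most $\tau^{-C}$. If no class remains, then $\mathcal S=\{\emptyset\}$. The bound on $\sigma_S$ follows by comparing $S$, class by class, with one of the original sets having the vector $(d_i)$.
\end{proof}

\step2 \emph{There are entire functions $\psi_S$, $S\in\mathcal S$, of the first $J$ variables, real on $\Theta$ and orthogonal in $L^2(\varrho)$, such that}
\begin{equation}\label{psi}
\sum_{S\in\mathcal S}|\psi_S|^2\le1\ \text{ on }(1+\epsilon)\El_\brho,\qquad\|\psi_S\|_\varrho\ge J^r\tau^{1-\delta/2}M^{-1/2}.
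\end{equation}
\begin{proof}
For $j\in G_i$, put $\eta_j=d_i/|G_i|$. Take $u_j,v_j$ from Lemma~\ref{lem:uv} for $\rho_j$ and $\eta_j$. The functions
\[\chi_S(z)=\prod_{j\in S}v_j(z_j)\prod_{j\in G\setminus S}u_j(z_j)\]
are orthogonal, and $\|\chi_S\|_\varrho\ge e^{-\delta'd-(1+\delta')x}$.

The product $\bar\eta=\prod_{j\in S}\eta_j$ is the same for all $S\in\mathcal S$, and $\sum_{j\in G}\eta_j=d$. On $(1+\epsilon)\El_\brho$ we therefore have
\[\bar\eta\sum_{S\in\mathcal S}|\chi_S|^2\le\prod_{j\in G}\big(|u_j|^2+\eta_j|v_j|^2\big)\le e^{(1+\delta')d}.\]
The inequalities $\binom nl\ge(n-l)^l/l!$ and $l!\le e\sqrt l\,(l/e)^l$ give $M\bar\eta\ge e^{(1-\delta')d-C\log^2L}$. Hence
\[\sum_{S\in\mathcal S}|\chi_S|^2\le\Sigma^2:=Me^{2\delta'd+C\log^2L}.\]
Set $\psi_S=\chi_S/\Sigma$. Since $\delta'x+2\delta'd\le\delta L/4$ and $e^{-x}=J^r\tau^{1-\delta}$, we obtain \eqref{psi}.
\end{proof}

\step3 \emph{We have $N_X^{\rm ad}(\tau,\brho)>M/2$, which proves the lower bound.}
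\begin{proof}
Let $\ell=1$ if $r=\frac12$, and $\ell=J$ otherwise. Choose $H^s$-orthonormal functions $e_1,\dots,e_\ell$ such that $\|v\|_X\ge c\ell^{-r}\|v\|_{H^s}$ on their span. This is immediate for $r\in\{0,\frac12\}$. Otherwise it follows from the classical fact that, for $t<s$, the singular values of $H^s(\Omega)\hookrightarrow H^t(\Omega)$ are of exact order $i^{t-s}$ \cite{ET}.

For a standard Gaussian vector $\xi\in\R^{M\ell}$, put $F_\xi=\sum_{S,i}\xi_{S,i}\psi_Se_i$. A chi-squared variable with $\ell\le J$ degrees of freedom has $J$th moment at most $(3J)^J$. Separating real and imaginary parts and using \eqref{psi}, we get
\[\E\|F_\xi(z)\|_{H^s}^{2J}\le(3J)^J\qquad\big(z\in(1+\epsilon)\El_\brho\big).\]
The disc of radius $\epsilon(\rho_j-\rho_j^{-1})/2$ about any point of $\El_{\rho_j}$ lies in $(1+\epsilon)\El_{\rho_j}$. It fills at least a fixed fraction of that set. The submean inequality in each of the $J$ variables thus gives $\E\sup_{\El_\brho}\|F_\xi\|^{2J}\le(C_4J)^J$. By Markov's inequality,
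\[\G_\xi=F_\xi/(2\sqrt{C_4J})\]
lies in $\mathcal B(\brho,H^s(\Omega))$ with probability at least $3/4$. An algorithm of accuracy $\tau$ therefore succeeds on $\G_\xi$ with overall probability at least $1/2$.

By \eqref{psi} and the identity $\ell^{1/2-r}=J^{1/2-r}$,
\[\|\G_\xi-\G_{\xi'}\|_{L^2(\varrho;X)}\ge c\,\tau^{1-\delta/2}\,\frac{\|\xi-\xi'\|_2}{\sqrt{M\ell}} .\]
So a fixed output is $\tau$-accurate only on a set of vectors $\xi$ of diameter at most $C\tau^{\delta/2}\sqrt{M\ell}$.

Suppose that the algorithm uses $N\le M/2$ snapshots, and condition on its internal randomness. Each snapshot reveals $\ell$ linear functionals of $\xi$, determined by the earlier snapshots. By induction, the law of $\xi$ given all snapshots is a standard Gaussian on an affine subspace of dimension $n'\ge M\ell/2$. Bounding its density by $(2\pi)^{-n'/2}$ shows that any ball of radius $b\sqrt{n'}$ has probability at most $(eb^2)^{n'/2}$. Here $b=O(\tau^{\delta/2})$, so the probability of success is below $1/2$. This is a contradiction.
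\end{proof}

\step4 \emph{The upper bound holds.}
\begin{proof}
For $X=C(\overline\Omega)$, apply Theorem~\ref{thm:upper} with $\tau/2$, $\delta/2$, $\varepsilon=1/3$ and $h\le\tau^2/4$. Piecewise linear interpolation of the output adds an error of at most $\sqrt h$.

For $X=H^t(\Omega)$, let $A$ be a small constant multiple of the embedding. Apply \eqref{sparse} with accuracy $c\tau$ and with $\delta/2$. Then apply Lemma~\ref{lem:train} with $\tilde P_\alpha=P_\alpha$. The number $n$ of terms satisfies $\log n\le CL^2$ if $r>0$, and $\log n\le CL\log(2p)$ if $r=0$. Condition \eqref{Ncond} now gives the stated bounds.
\end{proof}

\subsection{Proof of Corollary~\ref{cor} and of \eqref{free}}\label{sec:cor}

(i) Let $\delta<1/4$. The count $K_r(\tau^{1-\delta},\brho)$ includes all subsets of $[\lfloor J\rfloor]$ of size $d=\lfloor((1-\delta)L-r\log J)/\beta\rfloor$. Since $r\log J\le L/2$, we have $d\asymp L$. Hence
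\[\log K_r(\tau^{1-\delta},\brho)\ge d\log(\lfloor J\rfloor/d)\ge(1-2\delta-o(1))\,\Xi .\]
Conversely, the number of subsets of $[j]$ of size at most $d$ is at most $\sum_{i\le d}j^i/i!\le e^L\max\{1,j/L\}^d$. If $r>0$, sum this over the $e^{O(L)}$ possible values $j$ of $\max S$. If $r=0$, use $j=p$. With $Y=\max\{0,\log(p/L)\}$, we obtain
\begin{align*}
\log K_r(\tau^{1+\delta},\brho)&\le\frac1\beta\max_{0\le v\le Y}\big((1+\delta)L-rv\big)v+O(L)\\
&\le\frac{(1+\delta)^2}\beta\max_{0\le v\le Y}(L-rv)v+O(L).
\end{align*}
Taking $r=\frac12$ and $\delta=0$ proves \eqref{free}, because $\sigma$ is nonincreasing. The last maximum is attained at $v=\min\{Y,L/(2r)\}$. When $p/L\to\infty$, it equals $(1+o(1))\beta\Xi$, and $\Xi/L\to\infty$. For $r=0$ we also have $\log\log(3p)=o(\Xi)$. Apply Theorem~\ref{thm:lower} and let $\delta\to0$.

(ii) We use geometrically decreasing scales, an idea from \cite{DIPW}. Let $j_0,j_1,\dots$ be independent and uniform in $[p]$. Let $u_\mub$ be the constant function on $\Omega$ with value $\frac3{4\rho}\sum_{l\ge0}4^{-l}\mu_{j_l}$. This map belongs to $\mathcal B(\brho,H^s(\Omega))$. Two such maps with different $j_0$ differ by at least $1/(2\rho)$ in two coefficients, so their distance exceeds $2/(5\rho)$. A successful algorithm therefore identifies $j_0$.

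Condition on the sample points, and let $V_j\in\R^N$ list their $j$th coordinates. The data are equivalent to $V=\sum_l4^{-l}V_{j_l}=V_{j_0}+V'/4$, where $V'$ is a copy of $V$ independent of $j_0$. Let $Z$ be an independent standard Gaussian vector and $\zeta>0$. Write $\mathsf I$ for mutual information and $\mathsf h$ for differential entropy. Then
\[\mathsf I(j_0;V+\zeta Z)=\mathsf h(V+\zeta Z)-\mathsf h(V'+4\zeta Z)+N\log4\le N\log4,\]
because additional independent noise cannot decrease entropy. By lower semicontinuity, $\mathsf I(j_0;V)\le N\log4$. Fano's inequality gives $\frac23\log p-\log2\le N\log4$.\qed

\section{Conclusion}\label{sec:end}

When the polyellipse parameters stay away from $1$, the number of snapshots in the practical existence theorem of \cite{FB} need only grow logarithmically with $p$. It suffices to rescale the latent variables and to change the fixed features of the reduced network. In the sense of Theorem~\ref{thm:lower}, the resulting model uses as few snapshots as any algorithm, for every anisotropy.

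The results have four limitations. First, they ignore powers of $1/\tau$. They do not improve the bound of \cite{FB} for fixed $p$ and $\tau\to0$, nor the algebraic rates known under summability. Second, the lower bounds concern the whole holomorphic class, and a particular PDE may be easier. Third, the training problem is convex but has $(2p)^{O(L)}$ unknowns, so the saving in snapshots is not matched by a saving in computation. Finally, as in \cite{FB}, the physical domain is one-dimensional and the autoencoder is constructed rather than trained.

\appendix
\section{Estimates in one variable}

Here $\rho\ge\rho_*$ and $\nu=\nu_\rho$, and $C$ depends only on $\rho_*$. Let $\varphi_\rho$ map the interior of $\El_\rho$ conformally onto the unit disc, with $\varphi_\rho(0)=0$. By the Schwarz lemma, $|\varphi_\rho|\le|\varphi_{\rho_*}|\le\kappa$ on $[-1,1]$ for some $\kappa=\kappa(\rho_*)<1$. With $H=(1+\kappa)/(1-\kappa)$, the Poisson formula gives
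\begin{equation}\label{harnack}
H^{-1}\omega_0\le\omega_x\le H\omega_0\quad(-1\le x\le1),\qquad H^{-1}\omega_0\le\nu\le H\omega_0 .
\end{equation}

\begin{lemma}\label{lem:basic}
The function $\sigma$ is nonincreasing, and $1/(\sqrt3\rho)\le\sigma(\rho)\le1-H^{-2}$.
\end{lemma}
\begin{proof}
Since $|g|^2$ is subharmonic, $\int|g|^2d\nu_\rho$ is nondecreasing in $\rho$. The lower bound follows from $g(z)=z$. If $g$ has mean zero, then $g(x)=\int g\,d(\omega_x-H^{-2}\nu)$. By \eqref{harnack} this measure is nonnegative, and its mass is $1-H^{-2}$. Apply the Cauchy--Schwarz inequality and integrate in $x$.
\end{proof}

\begin{lemma}\label{lem:hyper}
Let $g$ be holomorphic near $\El_\rho$, with Legendre coefficients $c_n$.
\begin{itemize}
\item[(a)] For $0<\delta<1$ there is an integer $k=k(\rho_*,\delta)\ge2$ such that, with $q=2k/(k+1)$,
\[|c_0|^2+\sigma(\rho)^{-2(1-\delta)}\|g-c_0\|_\varrho^2\le\|g\|_{L^q(\nu)}^2 .\]
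\item[(b)] There is $\vartheta=\vartheta(\rho_*)>1$ such that $\sum_n\vartheta^{2n}|c_n|^2\le\|g\|_{L^2(\nu_{\rho_*})}^2$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) By \eqref{harnack}, the closure of the polynomials in $L^2(\nu)$ is the Hardy space $H^2$ of the ellipse. Let $O$ be the outer function with $|O|^2=d\nu/d\omega_0$ on the boundary, so that $H^{-1/2}\le|O|\le H^{1/2}$. Multiplication by $O$ is a unitary map $L^2(\nu)\to L^2(\omega_0)$ that takes the Hardy space onto itself. The orthogonal projection of $L^2(\nu)$ onto the Hardy space is therefore
\[\mathsf SF(x)=\frac1{O(x)}\int\frac{O(z)F(z)}{1-\varphi_\rho(x)\overline{\varphi_\rho(z)}}\,d\omega_0(z).\]
Consider the map $F\mapsto(\mathsf SF-\int F\,d\nu)|_{[-1,1]}$ into $L^2(\varrho)$. Its norm is at most $\sigma=\sigma(\rho)$ on $L^2(\nu)$ and, by the formula, at most $C$ on $L^1(\nu)$. The Riesz--Thorin theorem gives
\[\|g-c_0\|_\varrho\le C^{1/k}\sigma^{1-1/k}\|g-c_0\|_{L^q(\nu)} .\]
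On any probability space, for $1<q\le2$, one has $\|g\|_q^2\ge|\E g|^2+(q-1)\|g-\E g\|_q^2$ \cite{RX}. It remains to arrange that $(q-1)C^{-2/k}\sigma^{2/k-2\delta}\ge1$. For $k\ge2/\delta$, the last factor is at least $\sigma(\rho_*)^{-\delta}>1$. The other two factors tend to $1$ as $k\to\infty$.

(b) By orthogonality to the constants, we may assume that $c_0=0$ and $\|g\|_{L^2(\nu_{\rho_*})}=1$. Then $\sum_n|c_n|^2\le\sigma(\rho_*)^2$. By Harnack's inequality, $|g|\le C$ on $\El_{\sqrt{\rho_*}}$. Bernstein's approximation theorem gives $|c_n|\le C\rho_*^{-n/2}$, so $\sum_n\rho_*^{n/2}|c_n|^2\le C$. For $0<b<1$, H\"older's inequality yields $\sum_n\rho_*^{bn/2}|c_n|^2\le C^b\sigma(\rho_*)^{2(1-b)}$. This is at most $1$ for small $b$.
\end{proof}

The next lemma provides the damping factor for the lower bound. The function $u$ is close to $1$ on the interval, but small wherever a nearly extremal polynomial is large on the ellipse.

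\begin{lemma}\label{lem:uv}
For $\delta>0$ there are $\epsilon,\eta_0>0$, depending only on $\rho_*$ and $\delta$, with the following property. For $\rho\ge\rho_*$ and $0<\eta\le\eta_0$ there are entire functions $u,v$, real on $\R$ and orthogonal in $L^2(\varrho)$, such that
\[\|u\|_\varrho\ge1,\qquad\|v\|_\varrho\ge e^{-\delta}\sigma(\rho),\qquad|u|^2+\eta|v|^2\le e^{(1+\delta)\eta}\ \text{ on }(1+\epsilon)\El_\rho .\]
\end{lemma}
\begin{proof}
Write $\sigma=\sigma(\rho)$. Choose a polynomial $g$ of mean zero with $\|g\|_{L^2(\nu)}=1$ and $\|g\|_\varrho\ge(1-\epsilon)\sigma$. Its coefficients may be taken real. Indeed, if $g=g_1+ig_2$ with real polynomials $g_1,g_2$, then both squared norms split as sums, by the symmetry of $\nu$.

On an ellipse, the Dirichlet problem with polynomial data has a polynomial solution. To see this, let $\Gamma$ be the quadratic that defines the boundary. The map $F\mapsto\Delta(\Gamma F)$ on polynomials of bounded degree in two real variables is injective by the maximum principle, hence surjective. By symmetry, we obtain a polynomial $B(z)$ with real coefficients such that $\operatorname{Re}B=|g|^2$ on $\partial\El_\rho$. Then
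\[\operatorname{Re}B\ge|g|^2\ \text{ on }\El_\rho,\qquad\int B\,d\varrho=1 .\]
By \eqref{harnack}, $0\le B\le H^2$ on $[-1,1]$. The ellipse contains a disc of radius $\rho/C$ about each point of this interval. The Harnack and Cauchy estimates on these discs give $|B'|\le C$ and $|g'|\le C/\rho\le C\sigma$ on $[-1,1]$. Since $g$ has a zero in the interval, also $|g|\le C\sigma$ there.

Put $g_\epsilon(z)=g(z/(1+\epsilon))$ and $B_\epsilon(z)=B(z/(1+\epsilon))$. Define
\[u=\exp\Big(\frac\eta2\Big(\int B_\epsilon\,d\varrho-B_\epsilon\Big)\Big),\qquad b=\frac{\int g_\epsilon u^2d\varrho}{\int u^2d\varrho},\qquad v=\frac{(g_\epsilon-b)u}{\sqrt{1+|b|}} .\]
Then $u$ and $v$ are orthogonal, and $\|u\|_\varrho\ge1$ by Jensen's inequality. On $[-1,1]$ we have $u=1+O(\eta)$, $g_\epsilon=g+O(\epsilon\sigma)$ and $B_\epsilon=B+O(\epsilon)$. Hence $b=O((\epsilon+\eta)\sigma)$ and $\|v\|_\varrho\ge(1-O(\epsilon+\eta))\sigma$.

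Finally, $|g_\epsilon-b|^2\le(1+|b|)(|g_\epsilon|^2+|b|)$. On $(1+\epsilon)\El_\rho$ this gives
\[|u|^2+\eta|v|^2\le\exp\Big(\eta\Big(\int B_\epsilon\,d\varrho-\operatorname{Re}B_\epsilon+|g_\epsilon|^2+|b|\Big)\Big)\le e^{\eta(1+O(\epsilon+\eta))}.\]
The implied constants depend only on $\rho_*$, so it suffices to take $\epsilon$ and $\eta_0$ small.
\end{proof}

\section{An auxiliary result on the training problem}

The next lemma is a variant of the square-root LASSO analysis in \cite{ABDM}. We treat the discarded terms as noise, so that no bound on their $\ell^1$ norm is needed.

\begin{lemma}\label{lem:train}
Let $\mathscr W$ be a separable Hilbert space and let $f:\Theta\to\mathscr W$ be continuous, with $\sup\|f\|\le1$. Let $0<\theta<1$ and $n,D\ge1$. Suppose that $f$ is within $\theta$, in $L^2(\varrho)$, of its projection onto at most $n$ Legendre polynomials of degree at most $D$. Let $\lambda=1/(8\sqrt n)$, and let $|\tilde P_\alpha-P_\alpha|\le\theta/(16\sqrt n)$ on $\Theta$. Draw $\mub_1,\dots,\mub_N$ independently from $\varrho$, where
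\begin{equation}\label{Ncond}
N\ge C_0\,3^DD^3\theta^{-2}\,n\log^2(2n)\log(2p/\varepsilon)
\end{equation}
and $C_0$ is a suitable absolute constant. With probability at least $1-\varepsilon$, every minimizer $\hat\phi$ of
\[\Big(\frac1N\sum_i\|\phi(\mub_i)-f(\mub_i)\|^2\Big)^{1/2}+\lambda\sum_\alpha\|c_\alpha\|,\qquad\phi=\sum_{|\alpha|\le D}c_\alpha\tilde P_\alpha,\quad c_\alpha\in\mathscr W,\]
satisfies $\|\hat\phi-f\|_\varrho\le32\theta$.
\end{lemma}
\begin{proof}
Let $\Phi=N^{-1/2}(P_\alpha(\mub_i))_{i,\alpha}$, and define $\tilde\Phi$ likewise. For $\mathscr W$-valued vectors, $\|\cdot\|_1$ and $\|\cdot\|_2$ act on the norms of the entries.

We use the following consequence of \cite[Theorem 1.1]{BDJR}. Consider an orthonormal system of $M$ functions bounded by $B\ge1$, and suppose that
\[N\ge CB^2n'\big(\log^2(2n'B^2)\log(eM)+\log(4/\varepsilon)\big).\]
Then, with probability at least $1-\varepsilon/2$, we have $\frac12\|c\|_2^2\le\|\Phi c\|_2^2\le\frac32\|c\|_2^2$ for all $c$ with at most $n'$ nonzero entries. Here $M\le(p+1)^D$ and $B^2\le3^D$, and we take $n'=576n$. The estimate extends to $\mathscr W$-valued vectors by summing over a basis.

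Split any $v$ into blocks of $n'$ entries, in order of decreasing norm. The $\ell^2$ norms of the blocks after the first sum to at most $\|v\|_1/\sqrt{n'}$. Thus $\|v\|_2\le\sqrt2\|\Phi v\|_2+\lambda\|v\|_1$. Since $\|(\Phi-\tilde\Phi)v\|_2\le\lambda\|v\|_1/2$, we get
\begin{equation}\label{RE}
\|v\|_2\le2Y(v),\qquad Y(v):=\|\tilde\Phi v\|_2+\lambda\|v\|_1 .
\end{equation}

Let $c^*$ be the coefficients of the given projection, let $\Lambda$ be their support, and let $\phi^*=\sum_\alpha c^*_\alpha\tilde P_\alpha$. Since $\|c^*\|_1\le\sqrt n$, we have $\|\phi^*-f\|_\varrho\le2\theta$ and $\sup\|\phi^*-f\|^2\le9n3^D$. By Chernoff's inequality and \eqref{Ncond}, the empirical root mean square error of $\phi^*$ is at most $3\theta$ with probability at least $1-\varepsilon/2$.

Assume that both events hold, and let $v=\hat c-c^*$. Minimality, the triangle inequality and \eqref{RE} give
\[Y(v)\le6\theta+2\lambda\|v_\Lambda\|_1\le6\theta+\tfrac14\|v\|_2\le6\theta+\tfrac12Y(v).\]
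Hence $Y(v)\le12\theta$, and $\|\hat\phi-\phi^*\|_\varrho\le\|v\|_2+\lambda\|v\|_1/2\le30\theta$. Adding $\|\phi^*-f\|_\varrho\le2\theta$ completes the proof.
\end{proof}

\end{document}
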